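\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\smax}{\mathrm{smax}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{MUNICH: Optimal Multiway Cut Approximation\\ in Near-Linear Time by Coordinated Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Multiway Cut problem we remove a cheapest set of edges from a graph so that $k$ given terminals become pairwise disconnected. Its approximability is governed by the integrality gap $\rho<1.3$ of the linear program of C\u{a}linescu, Karloff and Rabani: under the Unique Games Conjecture it is NP-hard to achieve a ratio below $\rho$.

Two obstacles stand between this threshold and a fast algorithm. The program stores a $k$-dimensional vector at every node, and the best ratio known in almost linear time is 2. Moreover, rounding schemes that attain $\rho$ were known to exist, but not to be efficient.

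We remove both obstacles by coordinated sampling from small sketches of the node vectors. For every fixed $\eps>0$ we obtain a randomized $(\rho+\eps)$-approximation in time $m\log^{O(1)}n$ on graphs with $n$ nodes and $m$ edges, for any number of terminals. We also show that the integrality gap for $B$ terminals is within $O(B^{-1/2})$ of $\rho$, and that $\rho$ is a computable number.
\end{abstract}

\section{Introduction}

Many tasks on graphs ask us to extend a few known labels to all nodes. Suppose that a road network contains $k$ depots and each junction must be assigned to one of them. We would like as little traffic as possible to cross between districts. This is the Multiway Cut problem, which is NP-hard already for $k=3$~\cite{djpsy}.

The best approximation algorithms follow the plan of C\u{a}linescu, Karloff and Rabani (CKR)~\cite{ckr}. A linear program gives each junction a probability distribution over the depots. Each junction then picks a depot, using random numbers shared by the whole graph, so that neighbors with similar distributions tend to agree. Let $\rho$ be the integrality gap of this program. A long series of rounding schemes has given better and better upper bounds on $\rho$, and under the Unique Games Conjecture it is NP-hard to beat $\rho$~\cite{mnrs}. Two questions remain. Can the ratio $\rho$ be approached efficiently? And can any constant ratio below 2 be obtained in time close to the size of the graph? With a million junctions and ten thousand depots, merely writing down the distributions takes $10^{10}$ numbers.

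A similar difficulty arises for node embeddings, and our starting point is the way Kutzkov's COLOGNE framework~\cite{cologne} deals with it. There too, every node needs a coordinated sample from a vector that is too long to store. Each node therefore keeps a short summary that reveals the heavy coordinates, and explicit candidates are handed from neighbor to neighbor. We carry this idea over to vectors defined by a linear program. The new requirement is stability. An edge of large weight may join two almost identical vectors, so we cannot afford even a small additive error per node. Every step must preserve distances up to a factor close to one, however small they are.

Our results are the following.
\begin{itemize}
\item {\bf The relaxation in near-linear time.} We compute a $(1+\eps)$-approximate solution of the CKR program, with $O(1/\eps)$ nonzero entries per node, in time $m(\eps^{-1}\log n)^{O(1)}$ for any $k$ (Theorem~\ref{thm:lp}).
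\item {\bf Optimal coordinated sampling.} We construct a rounding scheme that loses a factor of at most $\rho+\eps$ and, for fixed $\eps$, needs constant time per sparse vector (Theorems~\ref{thm:few} and~\ref{thm:many}).
\item {\bf Multiway Cut.} Together these give a $(\rho+\eps)$-approximation in near-linear time (Theorem~\ref{thm:main}). To the best of our knowledge, this ratio was not known even in polynomial time, and no constant ratio below 2 was known in time $m^{1+o(1)}$ for general $k$.
\end{itemize}

\section{Organization of the paper}

Section~\ref{sec:notation} introduces the definitions and the tool from network flows that we use. Section~\ref{sec:main} contains the algorithm and its analysis. Section~\ref{sec:ext} collects some consequences, Section~\ref{sec:prev} compares our results with earlier ones, and Section~\ref{sec:concl} lists open questions.

\section{Notation and overview of techniques}\label{sec:notation}

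The input is a connected undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and terminals $t_1,\dots,t_k$, $k\ge2$. The weights $w_e$ are positive integers bounded by $n^{O(1)}$; Section~\ref{sec:ext} removes this restriction. A solution is a labeling $V\to[k]$ that gives $t_i$ the label $i$. It costs the total weight of the edges whose endpoints have different labels, and $\OPT$ is the minimum cost. We count arithmetic operations, including exponentials and uniform random draws, at unit cost.

We write $a_+=\max(a,0)$ and $z(P)=\sum_{i\in P}z(i)$. A norm without subscript always means $\|z\|=\frac12\|z\|_1$. If the coordinates of $z$ sum to zero, then $\|z\|$ is the sum of its positive coordinates. The probability simplex in $\mathbb R^k$ is $\Delta_k$, and its corners are $e_1,\dots,e_k$.

\paragraph{The relaxation}
For an assignment of vectors $x_v$ to the nodes let
\[
\cost(x)=\sum_{uv\in E}w_{uv}\|x_u-x_v\|.
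\]
The CKR program minimizes $\cost(x)$ subject to $x_v\in\Delta_k$ and $x_{t_i}=e_i$. Its value $\LP$ satisfies $1\le\LP\le\OPT$. Let $\rho_k$ be the supremum of $\OPT/\LP$ over instances with $k$ terminals and arbitrary nonnegative weights, and let $\rho=\sup_k\rho_k$. We use the bound $\rho\le3/2$ from~\cite{ckr}.

\paragraph{Coordinated sampling}
Let $\mathcal X\subseteq\Delta_k$ contain the corners. A \emph{coordinated sampler} on $\mathcal X$ is a random map $\sigma:\mathcal X\to[k]$ with $\sigma(e_i)=i$ for all $i$. It has \emph{density} $\lambda$ if
\[
\Pr[\sigma(x)\ne\sigma(y)]\le\lambda\|x-y\|\qquad\text{for all }x,y\in\mathcal X.
\]
We do not prescribe the distribution of $\sigma(x)$ at other points. Applying one such map to all vectors of a feasible solution $x$ gives a labeling of expected cost at most $\lambda\cdot\cost(x)$.

\paragraph{Congestion approximators}
Let $w(\partial S)$ be the weight of the edges leaving $S$. We use the following result of R\"acke, Shah and T\"aubig~\cite{rst}, with the running time of Peng~\cite{peng}. For a connected graph with at most $n$ nodes, $m$ edges and weights as above, one can compute in time $m\log^{O(1)}n$, with high probability, a laminar family $\mathcal S$ of node sets with the following property. Every demand vector $d$ with sum zero is routed by a flow $f$ such that
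\begin{equation}\label{eq:cong}
\max_e\frac{|f_e|}{w_e}\le\alpha\max_{S\in\mathcal S}\frac{|d(S)|}{w(\partial S)},\qquad 1\le\alpha=\log^{O(1)}n.
\end{equation}

\paragraph{Hashing the labels}
We reduce the number of labels twice. To solve the relaxation, we hash the labels to a few colors in several ways, solve each small program, and read the answers at a node as a sketch. To round, we hash the heavy labels once more and use a nearly optimal sampler for a constant number of colors.

\section{MUNICH sampling}\label{sec:main}

Figure~\ref{fig:alg} shows the algorithm. The programs in line 3 are solved independently, so their solutions need not be hashed copies of any one solution with $k$ labels. The decoder will therefore have to be stable on arbitrary sketches.

\begin{figure}[ht]
{\sc MUNICH Sampling}
\begin{algorithmic}[1]
\REQUIRE Graph $G=(V,E)$, terminals $t_1,\dots,t_k$
\STATE Choose colorings $h_1,\dots,h_q:[k]\to[q]$
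\FOR{$r=1$ to $q$}
\STATE Solve the relaxation with every $t_i$ placed at $e_{h_r(i)}$, and append the vector of each node $v$ to its sketch $a_v$
\ENDFOR
\FOR{$i=1$ to $k$}
\STATE Pass label $i$ outward from $t_i$ through the nodes whose sketches report it as heavy
\ENDFOR
\STATE Decode a sparse vector $x_v$ at each node $v$
\STATE Draw one coordinated sampler $\sigma$ and {\bf return} the labeling $v\mapsto\sigma(x_v)$
\end{algorithmic}
\caption{Outline of the algorithm.}\label{fig:alg}
\end{figure}

We begin with three operations on vectors. The second one, like a counter based frequent items summary, discards light coordinates by subtracting the same amount from every counter.

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(a)] \emph{Merging.} Replacing groups of coordinates by their sums does not increase distances.
\item[(b)] \emph{Trimming.} Let $0<\delta<1$ and let $P_1,\dots,P_s$ be disjoint sets of coordinates. Map a probability vector $a$ to the vector with entries $(a(P_i)-\delta)_+/(1-\delta)$, $i\in[s]$, and one \emph{spare} entry that makes the sum 1. The image is a probability vector, and distances grow by a factor of at most $1/(1-\delta)$.
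\item[(c)] \emph{Projecting.} For a real vector $x$ with sum 1, let $\Pi x=(x-\theta_x\mathbf 1)_+$, where $\theta_x\ge0$ makes the sum 1. Then $\|\Pi x-\Pi y\|\le\|x-y\|$. The map $\Pi$ fixes probability vectors and sends nonpositive coordinates to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality. In (b), if any of the first $s$ entries is positive, then at least $\delta$ has been subtracted from a total of at most 1. Hence the spare entry is nonnegative. When $a$ is replaced by $a'$, let $I$ and $D$ be the total increase and total decrease of the first $s$ entries. Both are at most $\|a-a'\|/(1-\delta)$, and the images are at distance $\frac12(I+D+|I-D|)=\max(I,D)$.

In (c), assume $\theta_x\ge\theta_y$. Then $(\Pi x-\Pi y)_+\le(x-y)_+$ in every coordinate, and summing proves the inequality. The remaining claims are immediate.
\end{proof}

\subsection{Computing the sketches}

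With few colors we can afford to store all vectors. By Lemma~\ref{lem:ops}(c) the nonnegativity constraints may be dropped, which leaves an $L_1$ regression problem. We solve it by a direct adaptation of Sherman's approach to maximum flow~\cite{sherman}.

\begin{lemma}\label{lem:solve}
Let $h:[k]\to[q]$ and $0<\delta\le1/4$. In time $m(q\delta^{-1}\log n)^{O(1)}$ we can find, with high probability, vectors $x_v\in\Delta_q$ with $x_{t_i}=e_{h(i)}$ and $\cost(x)\le(1+3\delta)\LP$.
\end{lemma}
\begin{proof}
Call $x$ admissible if $x_{t_i}=e_{h(i)}$ for all $i$ and every $x_v\in\mathbb R^q$ has sum 1. Let $\LP_h$ be the least cost of an admissible assignment. Merging shows that $\LP_h\le\LP$. It suffices to find a cheap admissible assignment, because we can apply $\Pi$ at the end. We may assume that some node is not a terminal.

\emph{A change of variables.} Identify all terminals into one node $t_0$ and compute $\mathcal S$ for the resulting graph. Put $\chi_S(v)=(\mathbf 1_S(v)-\mathbf 1_S(t_0))/w(\partial S)$. Let $\phi$ be a function on the nodes with $\phi(t_0)=0$, and write $\mathrm{TV}(\phi)=\sum_{uv}w_{uv}|\phi(u)-\phi(v)|$. Routing a demand $d$ as in~\eqref{eq:cong} gives
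\[
|\langle\phi,d\rangle|\le\alpha\,\mathrm{TV}(\phi)\max_{S}|d(S)|/w(\partial S).
\]
By the Hahn--Banach theorem there is a vector $y$ with $\|y\|_1\le\alpha\,\mathrm{TV}(\phi)$ and $\langle\phi,d\rangle=\sum_Sy_Sd(S)/w(\partial S)$ for all demands. Taking $d=\mathbf 1_v-\mathbf 1_{t_0}$ shows that $\phi=\sum_Sy_S\chi_S$.

Orient the edges arbitrarily. For an assignment $x$ let $\Gamma x$ be the concatenation of the vectors $w_{uv}(x_u-x_v)$, so $\|\Gamma x\|_1=2\cost(x)$. Define
\[
(Py)_v=\sum_{S\in\mathcal S}\sum_{b<q}y_{S,b}\,\chi_S(v)(e_b-e_q),\qquad A=\Gamma P.
\]
Every column of $A$ has $L_1$ norm 2. Since $\mathcal S$ is laminar, multiplying by $A$ or $A^\top$ takes time $O(mq)$. Subtracting $Py$ preserves admissibility. By the previous paragraph, applied to each coordinate $b<q$, the difference of two admissible assignments equals $Py$ for some $y$ with $\|y\|_1\le\alpha\|Ay\|_1$.

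\emph{One round.} Let $x$ be admissible, $c=\Gamma x$ and $Y=2\alpha\|c\|_1$. We have just seen that some $y^*$ with $\|y^*\|_1\le Y$ satisfies $\|c-Ay^*\|_1=2\LP_h$. Let $\nu$ be the natural logarithm of twice the number of columns of $A$, and set
\[
\beta=\frac{\delta}{8\alpha},\qquad\eta=\frac\beta\nu,\qquad\gamma=\frac{\beta\eta}8,\qquad
\smax(z)=\eta\ln\sum_j\big(e^{z_j/\eta}+e^{-z_j/\eta}\big).
\]
We use the standard properties $\smax\ge0$, $\smax(0)=\beta$, $\|\nabla\smax\|_1\le1$, and
\[
\langle\nabla\smax(z),z\rangle\ge\|z\|_\infty-\beta,\qquad
\smax(z+z')\le\smax(z)+\langle\nabla\smax(z),z'\rangle+\frac{\|z'\|_\infty^2}{2\eta}.
\]
Starting from $f=0$, repeat the following Frank--Wolfe step $\lceil2/(\beta\gamma)\rceil$ times:
\[
y=Y\nabla\smax(A^\top f),\qquad r=c-Ay,\qquad f\leftarrow f+\gamma(\operatorname{sign}(r)-f).
\]
Throughout, $\|f\|_\infty\le1$. Before the update, $r$ is the gradient of $\Phi(f)=\langle c,f\rangle-Y\smax(A^\top f)$, and
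\[
\langle r,f\rangle\le\langle c,f\rangle-Y\|A^\top f\|_\infty+\beta Y\le\langle c-Ay^*,f\rangle+\beta Y\le2\LP_h+\beta Y.
\]
The update changes each entry of $A^\top f$ by at most $4\gamma$. It therefore increases $\Phi$ by at least
\[
\gamma(\|r\|_1-\langle r,f\rangle)-8\gamma^2Y/\eta\ \ge\ \gamma(\|r\|_1-2\LP_h-2\beta Y).
\]
Since $\Phi$ starts at $-\beta Y$ and never exceeds $Y$, some step has $\|r\|_1\le2\LP_h+3\beta Y$. For the step with smallest $\|r\|_1$ we obtain
\[
\cost(x-Py)\le\LP_h+\delta\cdot\cost(x).
\]

\emph{Iteration.} Placing all nonterminals at $e_1$ costs $n^{O(1)}$. After $O(\log n)$ rounds the cost is at most $\LP_h/(1-\delta)+\delta\le(1+3\delta)\LP$.
\end{proof}

\subsection{Recovering the heavy labels}

We now turn the sketches into a solution with $k$ labels. Querying every label at every node would take $nk$ queries. Instead, a node tests only the candidates that it receives from its neighbors. A second problem is that two heavy labels may share a cell of the sketch, and a change in that cell would be counted twice. We let each label use only the cells that no other candidate claims.

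\begin{theorem}\label{thm:lp}
Let $0<\eps<1$. In time $m(\eps^{-1}\log n)^{O(1)}$ we can compute, with high probability, a feasible solution of the CKR program of cost at most $(1+\eps)\LP$ in which every vector has $O(1/\eps)$ nonzero coordinates.
\end{theorem}
\begin{proof}
Let $\delta=1/\lceil16/\eps\rceil$, $\ell=4/\delta$ and $\mu=\delta^4/64$. Let $q$ be the smallest prime that is at least $\lceil\log_2k\rceil/\mu$, and identify $[q]$ with $\mathbb F_q$. Define $h_r(i)$ as the value at $r$ of the polynomial whose coefficients are the binary digits of $i-1$. The sets
\[
C_i=\{(r,h_r(i)):r\in[q]\}
\]
have pairwise intersections of size at most $\mu q$.

Apply Lemma~\ref{lem:solve} to each $h_r$, using the same family $\mathcal S$, and call the solutions $x^r$. The sketch of $v$ is the probability vector $a_v(r,b)=x^r_v(b)/q$. The cost of $a$ is the average cost of the $x^r$, so $\cost(a)\le(1+3\delta)\LP$. Every cell has mass at most $1/q$, hence
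\begin{equation}\label{eq:overlap}
a_v(C_i\cap C_j)\le\mu\qquad\text{for }i\ne j.
\end{equation}
Call $i$ \emph{heavy} at $v$ if $a_v(C_i)\ge\delta/2$. Fewer than $\ell$ labels are heavy at $v$. Otherwise the union of $\ell$ of their sets would have mass at least $\ell\delta/2-\ell^2\mu/2>1$.

\emph{Candidates.} Draw one threshold $\tau$ uniformly from $[\delta/2,\delta]$. Put $i$ in the list $L_v$ if some path from $t_i$ to $v$ consists of nodes $u$ with $a_u(C_i)\ge\tau$. All listed labels are heavy. Graph searches from the terminals thus scan each edge $O(\ell)$ times in total, and find all lists in time $O(m\ell q)$. For an edge $uv$,
\begin{equation}\label{eq:cross}
i\in L_v\setminus L_u\quad\Longrightarrow\quad a_u(C_i)<\tau\le a_v(C_i).
\end{equation}
At most $2\ell$ labels are heavy at $u$ or $v$, and $|a_u(C_i)-a_v(C_i)|\le\|a_u-a_v\|$ for each of them. Therefore
\begin{equation}\label{eq:lists}
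\mathbb E\,|L_u\triangle L_v|\le\frac{4\ell}{\delta}\|a_u-a_v\|.
\end{equation}

\emph{Decoding.} For a list $L$ and a sketch $a$, let $Z(L,a)$ be the result of trimming $a$ with the disjoint sets
\[
P_i=C_i\setminus\bigcup_{j\in L\setminus\{i\}}C_j,\qquad i\in L.
\]
Labels outside $L$ get the value zero. We obtain $x_v\in\Delta_k$ from $Z(L_v,a_v)$ by merging the spare entry into label 1. This vector has at most $\ell$ nonzero coordinates. The sketch of $t_i$ is uniform on $C_i$, so $L_{t_i}=\{i\}$ by~\eqref{eq:overlap}, and $x_{t_i}=e_i$. Thus $x$ is feasible for every $\tau$.

\emph{Cost.} Fix an edge $uv$ and let $L=L_u\cup L_v$. Consider replacing $L_u$ by $L$ in $Z(L_u,a_u)$. By~\eqref{eq:cross}, the added labels get the value zero. By~\eqref{eq:overlap}, each added label lowers the entry of each old label by at most $\mu/(1-\delta)$, and this mass moves to the spare entry. Hence
\[
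\|Z(L_u,a_u)-Z(L,a_u)\|\le\frac{\ell\mu\,|L_v\setminus L_u|}{1-\delta},
\]
and symmetrically for $v$. Lemma~\ref{lem:ops}(b) compares $Z(L,a_u)$ with $Z(L,a_v)$. Using~\eqref{eq:lists} and $4\ell^2\mu/\delta=\delta$ we get
\[
\mathbb E\|x_u-x_v\|\le\frac{\|a_u-a_v\|+\ell\mu\,\mathbb E|L_u\triangle L_v|}{1-\delta}\le\frac{1+\delta}{1-\delta}\|a_u-a_v\|.
\]
Summing over the edges gives $\mathbb E\,\cost(x)\le(1+8\delta)\LP$. The variable $\cost(x)-\LP$ is nonnegative, so it is at most $16\delta\LP\le\eps\LP$ with probability at least $1/2$. We try $O(\log n)$ thresholds and keep the best solution.
\end{proof}

\subsection{Optimal sampling for few labels}

We turn to rounding, and first consider a constant number $B\ge2$ of labels. On a finite set of points, duality gives an optimal sampler. This observation is due to Karger et al.~\cite{kksty}.

\begin{lemma}\label{lem:game}
Every finite set $\mathcal X\subseteq\Delta_B$ that contains the corners has a coordinated sampler of density $\rho_B$. It can be found by a linear program of size $B^{O(|\mathcal X|)}$.
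\end{lemma}
\begin{proof}
Consider the game in which one player picks a pair $x\ne y$, and the other picks a labeling $\sigma$ with $\sigma(e_b)=b$ and pays $\mathbf 1[\sigma(x)\ne\sigma(y)]/\|x-y\|$. A distribution $\pi$ on pairs defines a Multiway Cut instance on $\mathcal X$ with weights $\pi(x,y)/\|x-y\|$. The identity assignment has cost 1, so some labeling has cost at most $\rho_B$. The minimax theorem proves the claim.
\end{proof}

We cannot afford to apply the lemma to our $n$ vectors. We can apply it to a grid of constant size, but moving the vectors to nearby grid points stretches short edges, and refining the grid does not remove this loss.

Instead, we average the labels of the grid points around a vector. This preserves distances in expectation, but it produces a new distribution that must itself be rounded. A distribution on only two labels can be rounded without loss. We will show that, for a randomly chosen averaging radius, the places where three labels meet contribute almost nothing.

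\paragraph{The sampler}
Let $0<\eps\le1/4$ and set
\[
\kappa=\eps/B,\qquad T=\lceil2880B^6/\eps^4\rceil,\qquad W=2^{11}4^TB^4,\qquad N=\lceil3BW/\kappa\rceil.
\]
The map $\Psi x=(x-\kappa\mathbf 1)/(1-\eps)$ preserves sum 1, multiplies distances by $1/(1-\eps)$, and makes coordinates that are at most $\kappa$ nonpositive. We represent $x\in\Delta_B$ by the vector
\[
X=N(\Psi x-e_B),
\]
which has sum zero and satisfies $\|X\|\le N(1+\eps)/(1-\eps)\le2N$.

Let $\Lambda$ be the lattice of integer vectors in $\mathbb R^B$ with sum zero. For a real vector $z$ with sum zero, obtain $\lfloor z\rfloor\in\Lambda$ by rounding down the first $B-1$ coordinates and adjusting the last one. This commutes with lattice translations, and $\|z-\lfloor z\rfloor\|\le B$.

Apply Lemma~\ref{lem:game} to the corners and the points $\Pi(e_B+z/N)$ with $z\in\Lambda$, $\|z\|\le3N$. Write $\omega(z)$ for the random label of the point belonging to $z$. Then
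\begin{equation}\label{eq:grid}
\Pr[\omega(z)\ne\omega(z')]\le\rho_B\|z-z'\|/N\le2\|z-z'\|/N.
\end{equation}
All arguments of $\omega$ below are within distance $3BW\le\kappa N$ of $X$, so they lie in its domain.

The shared randomness consists of four independent parts:
\begin{itemize}
\item the labeling $\omega$;
\item a shift $\xi\in\Lambda$ whose first $B-1$ coordinates are independent and uniform in $\{0,\dots,W-1\}$;
\item a scale $s$, uniform in $[T]$;
\item a number $\theta$, uniform in $(0,1)$.
\end{itemize}
Let $J=\sum_{i<j}U_{ij}(e_i-e_j)$ with independent $U_{ij}$ uniform in $[0,1]$. Given the shared randomness, define $p_x\in\Delta_B$ by
\[
p_x(b)=\Pr_J\big[\omega(\lfloor X+2^sJ\rfloor+\xi)=b\big].
\]
The sample $\sigma(x)$ is the first index at which the partial sums of $\Pi\Psi p_x$ reach $\theta$.

The next lemma shows that three labels seldom meet.

\begin{lemma}\label{lem:three}
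Fix $x$, and let $J_1,J_2,J_3$ be independent copies of $J$. Let $R_s$ be the probability, over $\omega$, $\xi$ and these copies, that the three labels $\omega(\lfloor X+2^sJ_a\rfloor+\xi)$ are pairwise different. Then
\[
\sum_{s=1}^T2^{-s}R_s\le360B^2/N.
\]
\end{lemma}
\begin{proof}
We prove the bound for every fixed $J_1,J_2,J_3$. Put $z_a=\lfloor X+2^sJ_a\rfloor$ for $a=1,2,3$, and define
\[
z_4=2z_3-z_1,\quad z_5=2z_3-z_2,\quad z_6=2z_4-z_1,\quad z_7=2z_5-z_1,\quad z_8=2z_2-z_6=2z_1-z_7.
\]
Both expressions for $z_8$ equal $3z_1+2z_2-4z_3$. The index triples
\[
(1,3,4),\quad(2,3,5),\quad(1,4,6),\quad(1,5,7),\quad(6,2,8),\quad(7,1,8)
\]
describe six arithmetic progressions. Give $z_a$ the label $\omega(z_a+\xi)$, and call a progression \emph{broken} if its label changes at both steps.

Suppose that $z_1,z_2,z_3$ have different labels and no progression is broken. The first two progressions force $z_4$ and $z_5$ to have the label of $z_3$. The next two force the same for $z_6$ and $z_7$. The last two then force $z_8$ to have both the label of $z_2$ and the label of $z_1$, which is impossible. It therefore suffices to fix one of the six progressions and prove $\sum_s2^{-s}Q_s\le60B^2/N$, where $Q_s$ is the probability that it is broken at scale $s$.

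Let $o=\lfloor X\rfloor$. For lattice vectors $g,d$ define
\[
D_g(d)=N\Pr_{\omega,\xi}\big[\omega(o+g+\xi)\ne\omega(o+g+d+\xi)\big],\qquad D=D_0.
\]
The laws of $\xi$ and $\xi+g$ are at total variation distance at most $2\|g\|/W$. Since~\eqref{eq:grid} holds for every fixed $\xi$, we have
\begin{equation}\label{eq:D}
D(d)\le2\|d\|,\qquad|D(d)-D(d')|\le2\|d-d'\|,\qquad|D_g(d)-D(d)|\le4\|g\|\|d\|/W.
\end{equation}

At scale $s$, let the progression start at $o+g_s$ and have step $d_s$. The start is a fixed affine combination of $z_1,z_2,z_3$ whose coefficients have absolute sum at most 7. The step is a fixed combination whose coefficients sum to zero and have absolute sum at most 8. For $a\le3$ we have $\|z_a-o\|\le2^sB^2/2+2B\le2^sB^2$. Also, $d_s$ is within distance $8B$ of $2^s$ times a vector that does not depend on $s$. Consequently
\[
\|g_s\|\le7\cdot2^sB^2,\qquad\|d_s\|\le8\cdot2^sB^2,\qquad\|d_{s+1}-2d_s\|\le24B.
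\]
For any labels $a,b,c$,
\[
\mathbf 1[a\ne b\text{ and }b\ne c]\le\mathbf 1[a\ne b]+\mathbf 1[b\ne c]-\mathbf 1[a\ne c].
\]
Taking expectations and using~\eqref{eq:D},
\begin{align*}
NQ_s&\le D_{g_s}(d_s)+D_{g_s+d_s}(d_s)-D_{g_s}(2d_s)\\
&\le2D(d_s)-D(2d_s)+4(56+120+112)\,4^sB^4/W\\
&\le2D(d_s)-D(d_{s+1})+48B+1.
\end{align*}
After multiplication by $2^{-s}$ the sum telescopes:
\[
N\sum_{s=1}^T2^{-s}Q_s\le D(d_1)+48B+1\le32B^2+48B+1\le60B^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:few}
The map $\sigma$ is a coordinated sampler on all of $\Delta_B$ with density $(\rho_B+\eps)/(1-\eps)^2$. Constructing it, drawing it and evaluating it at a point take time $2^{2^{(B/\eps)^{O(1)}}}$.
\end{theorem}
\begin{proof}
If $x=e_b$, all coordinates of $\Psi x$ except the $b$-th are at most $-\kappa$. Every lattice point $z$ used in $p_x$ is within distance $\kappa N$ of $X$, so $\Pi(e_B+z/N)=e_b$. Hence $p_x=e_b$ and $\sigma(e_b)=b$.

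Any two points of $\Delta_B$ are joined, inside $\Delta_B$, by arbitrarily short steps in directions $e_i-e_j$ whose lengths add up to their distance. It thus suffices to bound the density for $x,x'$ whose representatives satisfy
\[
X'-X=\gamma(e_i-e_j),\qquad i<j,\quad0<\gamma\le\kappa/2.
\]
Couple the definitions of $p_x$ and $p_{x'}$ by using $U_{ij}$ for $x'$ and $(U_{ij}+\gamma2^{-s})\bmod1$ for $x$, with all other variables equal. The two lattice points coincide unless the sum wraps around. This has probability $\gamma2^{-s}$, and then they differ by exactly $2^s(e_i-e_j)$. By~\eqref{eq:grid},
\begin{equation}\label{eq:p}
\|p_x-p_{x'}\|\le\gamma2^{-s}\quad\text{always},\qquad\qquad\mathbb E\|p_x-p_{x'}\|\le\rho_B\gamma/N.
\end{equation}

Fix $\omega,\xi,s$. Suppose first that $p_x$ has at most two coordinates that are at least $\kappa/2$. All other coordinates are at most $\kappa$ in both $p_x$ and $p_{x'}$. The vectors $\Pi\Psi p_x$ and $\Pi\Psi p_{x'}$ are then supported on a common pair of labels. The probability over $\theta$ that the samples differ equals the distance of these vectors, which is at most $\|p_x-p_{x'}\|/(1-\eps)$.

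Now suppose that $p_x$ has three coordinates that are at least $\kappa/2$. The samples differ only if $\theta$ falls between two corresponding partial sums. By~\eqref{eq:p} this has probability at most $B\gamma2^{-s}/(1-\eps)$. In this case three independent draws from $p_x$ are distinct with probability at least $(\kappa/2)^3$. So, given $s$, the case occurs with probability at most $(2/\kappa)^3R_s$.

Combining the two cases with Lemma~\ref{lem:three},
\[
\Pr[\sigma(x)\ne\sigma(x')]\le\frac{\gamma}{(1-\eps)N}\Big(\rho_B+B\Big(\frac2\kappa\Big)^3\frac{360B^2}{T}\Big)\le\frac{\gamma(\rho_B+\eps)}{(1-\eps)N}.
\]
Since $\gamma=N\|x-x'\|/(1-\eps)$, this is the stated density.

The domain of $\omega$ has $2^{(B/\eps)^{O(1)}}$ points, which bounds the size of the program in Lemma~\ref{lem:game}. To compute $p_x$ we need, for each of these points, the volume of a polytope with $O(B^2)$ facets in dimension $\binom B2$. Both tasks fit within the stated time.
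\end{proof}

\subsection{Optimal sampling for many labels}

For arbitrary $k$ we hash the trimmed vector to $B$ colors, sample a color, and look for a candidate label of that color. The candidate list uses a lower threshold than the trimming. A label therefore enters the list before it has any influence on the sampled color, and its entry is unlikely to change the answer.

\begin{theorem}\label{thm:many}
Let $B\ge4$ and let $\sigma$ be a coordinated sampler on $\Delta_B$ of density $\lambda$. For every $k$ there is a coordinated sampler on $\Delta_k$ of density
\[
\frac{\lambda}{1-B^{-1/2}}+\frac{4\sqrt B}{B-1}.
\]
Drawing it takes one draw of $\sigma$ and time $O(k)$. Evaluating it at a vector with $s$ nonzero coordinates takes one evaluation of $\sigma$ and time $O(s+B)$.
\end{theorem}
\begin{proof}
Let $\delta=B^{-1/2}$. Independently of $\sigma$, draw a uniformly random function $h:[k]\to[B-1]$ and a threshold $\tau$ uniform in $[\delta/2,\delta]$. For $x\in\Delta_k$ define $\bar x\in\Delta_B$ by
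\[
\bar x(b)=\sum_{i:\,h(i)=b}\frac{(x(i)-\delta)_+}{1-\delta}\qquad\text{for }b<B,
\]
with the remaining mass on color $B$. Let $L(x)=\{i:x(i)\ge\tau\}$. We return the smallest $i\in L(x)$ with $h(i)=\sigma(\bar x)$, or label 1 if there is none. For $x=e_i$ we have $\bar x=e_{h(i)}$ and $L(x)=\{i\}$, so the answer is $i$.

Consider two points $x,y$. By Lemma~\ref{lem:ops},
\[
\Pr[\sigma(\bar x)\ne\sigma(\bar y)]\le\lambda\|x-y\|/(1-\delta).
\]
If the colors agree and the answers differ, then some label in $L(x)\triangle L(y)$ has the common color. Fix $\tau$ and let $i\in L(x)\setminus L(y)$. Since $y(i)<\delta$, the color $\sigma(\bar y)$ is independent of $h(i)$, and the two are equal with probability at most $1/(B-1)$. The same holds with $x$ and $y$ exchanged. Finally,
\[
\mathbb E\,|L(x)\triangle L(y)|\le\frac2\delta\|x-y\|_1=\frac4\delta\|x-y\|,
\]
and a union bound completes the proof.
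\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $0<\eps<1$ there is a randomized algorithm that, with high probability, finds a multiway cut of cost at most $(\rho+\eps)\LP\le(\rho+\eps)\OPT$. For any number of terminals its running time is $C(\eps)\,m\log^{O(1)}n$, where $C(\eps)=2^{2^{(2/\eps)^{O(1)}}}$ and the exponent of the logarithm is an absolute constant.
\end{theorem}
\begin{proof}
Assume $\eps\le1/4$ and compute the sparse solution $x$ of Theorem~\ref{thm:lp}. Theorems~\ref{thm:few} and~\ref{thm:many} with $B=\lceil\eps^{-2}\rceil$ give a sampler on $\Delta_k$ of density $\rho+O(\eps)$. Applying it to all nodes takes time $C(\eps)n$ and gives a labeling of expected cost at most $(\rho+O(\eps))\LP$. By Markov's inequality, the cost is at most $1+\eps$ times this bound with probability at least $\eps/2$. We keep the best of $O(\eps^{-1}\log n)$ independent trials and rescale $\eps$ by a constant.
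\end{proof}

\subsection{Discussion}

Manokaran, Naor, Raghavendra and Schwartz~\cite{mnrs} proved that, under the Unique Games Conjecture, it is NP-hard to approximate Multiway Cut within any constant smaller than the integrality gap of the CKR program. Under this conjecture the ratio in Theorem~\ref{thm:main} is thus best possible up to $\eps$, even with arbitrary polynomial time. For fixed $\eps$ the running time is within a polylogarithmic factor of the input size.

We do not determine the value of $\rho$, and the algorithm does not need to know it. Any upper bound on the integrality gap, including a nonconstructive one, is automatically a guarantee for the algorithm. The constant $C(\eps)$ makes the result a theoretical one.

\section{Extensions}\label{sec:ext}

\paragraph{Arbitrary weights.}
Let $\beta$ be the largest weight such that the edges of weight at least $\beta$ connect two terminals. It can be found by sorting and union-find, and $\beta\le\OPT\le m\beta$. Cap the weights at $4m\beta$ and round them up to multiples of $\eps\beta/m$. This raises the optimum by at most $\eps\beta$. For $\eps\le1/2$, a $(\rho+\eps)$-approximate solution of the new instance costs at most $3m\beta$. It contains no capped edge, so its original cost is no larger. After scaling, the weights are integers of size $O(m^2/\eps)$. Hence the guarantee of Theorem~\ref{thm:main} relative to $\OPT$ holds for all positive weights.

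\paragraph{Polynomial dependence on $\eps$.}
Theorem~\ref{thm:lp} can be followed by any known rounding scheme. The scheme of~\cite{ckr} compares the coordinates with one random threshold, in a random order, and only inspects nonzero coordinates. It gives a $(3/2+\eps)$-approximation in time $m(\eps^{-1}\log n)^{O(1)}$.

\paragraph{Computing the integrality gap.}
Letting $\eps\to0$ in Theorem~\ref{thm:few} and applying Theorem~\ref{thm:many} gives
\[
\rho_B\le\rho\le\rho_B+O(B^{-1/2}).
\]
Now take a rational $\eps$ and $B=\lceil\eps^{-2}\rceil$, and let $\rho'$ be the value of the finite game that defines $\omega$. Lemma~\ref{lem:game} gives $\rho'\le\rho$. The proof of Theorem~\ref{thm:few} uses $\rho_B$ only through~\eqref{eq:grid}, which also holds with $\rho'$. Therefore $\rho\le\rho'+O(\eps)$, and one explicit finite linear program determines $\rho$ to any desired accuracy.

\section{Previous work}\label{sec:prev}

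\subsection{Approximation of Multiway Cut}

Dahlhaus et al.~\cite{djpsy} obtained the ratio $2-2/k$ from minimum isolating cuts, and the CKR program improved it to $3/2-1/k$~\cite{ckr}. Later rounding schemes achieved $1.3438$~\cite{kksty}, $1.32388$~\cite{bns}, $1.2965$~\cite{sv} and $1.2787$~\cite{bhpz}. In the other direction, $\rho\ge1.20016$~\cite{bckm}. For three terminals the gap is $12/11$, and an explicit scheme attains it~\cite{kksty,cct}.

The closest earlier result on optimal rounding is that of Karger et al.~\cite{kksty}, who showed by duality that schemes matching the integrality gap exist. Their argument does not give an efficient algorithm for general $k$. Raghavendra and Steurer~\cite{rs} round semidefinite programs for constraint satisfaction optimally by reducing to an instance of constant size, and Steurer~\cite{steurer} solves these programs in near-linear time. These results concern a fixed alphabet and allow an additive error proportional to the total weight, which may far exceed the cost of a multiway cut.

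\subsection{Fast algorithms}

All minimum isolating cuts can be found with $O(\log k)$ maximum flow computations~\cite{lp,akt}. With the flow algorithm of~\cite{cklpps} this gives the ratio $2-2/k$ in time $m^{1+o(1)}$. That method also groups the terminals in several ways and solves one problem per grouping. It combines the answers by submodularity, where we use a stable decoder. Lemma~\ref{lem:solve} follows the preconditioned gradient methods of~\cite{sherman,klos}; applied directly to $k$ labels, each of its iterations would take time proportional to $mk$.

\subsection{Sketches and coordinated sampling}

From COLOGNE~\cite{cologne} we take the plan of drawing coordinated samples from small node summaries and passing candidates along edges. That paper does not consider cut problems, and our proofs do not rely on its theorems. The correspondence between rounding and similarity preserving sampling goes back to Kleinberg and Tardos~\cite{kt} and Charikar~\cite{charikar}. Talukdar and Cohen~\cite{tc} store label vectors in Count-Min sketches to speed up label propagation. Reducing many labels to few by a code is familiar from output coding~\cite{db}, and sketches from Reed--Solomon codes appear in~\cite{nnw}. Trimming is modeled on the summary of Misra and Gries~\cite{mg}. The telescoping sum over scales in Lemma~\ref{lem:three} is an instance of coarse differentiation; see Lee and Raghavendra~\cite{lr} for its use with cuts.

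\section{Conclusions and future work}\label{sec:concl}

We showed that sketches of polylogarithmic size suffice to solve the CKR program, and that a constant number of colors suffices to round it nearly optimally. Two questions are left open.
\begin{enumerate}
\item Can the ratio $\rho+\eps$ be reached with a polynomial, or even singly exponential, dependence on $1/\eps$? Only Theorem~\ref{thm:few} stands in the way.
\item Can the relaxation of uniform metric labeling~\cite{kt} be solved in near-linear time when the assignment costs are given sparsely? Our decoder uses the terminals to make the independent small solutions agree, and that problem has no terminals.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{akt} A. Abboud, R. Krauthgamer, O. Trabelsi. Subcubic algorithms for Gomory--Hu tree in unweighted graphs. STOC 2021.
\bibitem{bckm} K. B\'erczi, K. Chandrasekaran, T. Kir\'aly, V. Madan. Improving the integrality gap for multiway cut. \emph{Math. Program.}, 2020.
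\bibitem{bhpz} J. Brakensiek, N. Huang, A. Potechin, U. Zwick. Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes. 2026.
\bibitem{bns} N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
\bibitem{ckr} G. C\u{a}linescu, H. Karloff, Y. Rabani. An improved approximation algorithm for multiway cut. \emph{J. Comput. Syst. Sci.}, 2000.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
\bibitem{cklpps} L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
\bibitem{cct} K. Cheung, W. Cunningham, L. Tang. Optimal 3-terminal cuts and linear programming. \emph{Math. Program.}, 2006.
\bibitem{djpsy} E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J. Comput.}, 1994.
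\bibitem{db} T. Dietterich, G. Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{J. Artif. Intell. Res.}, 1995.
\bibitem{kksty} D. Karger, P. Klein, C. Stein, M. Thorup, N. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. \emph{Math. Oper. Res.}, 2004.
\bibitem{klos} J. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. SODA 2014.
\bibitem{kt} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 2002.
\bibitem{cologne} K. Kutzkov. COLOGNE: Coordinated local graph neighborhood sampling. arXiv:2102.04770, 2021.
\bibitem{lr} J. R. Lee, P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.}, 2010.
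\bibitem{lp} J. Li, D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. FOCS 2020.
\bibitem{mnrs} R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. STOC 2008.
\bibitem{mg} J. Misra, D. Gries. Finding repeated elements. \emph{Sci. Comput. Program.}, 1982.
\bibitem{nnw} J. Nelson, H. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra Appl.}, 2014.
\bibitem{peng} R. Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. SODA 2016.
\bibitem{rst} H. R\"acke, C. Shah, H. T\"aubig. Computing cut-based hierarchical decompositions in almost linear time. SODA 2014.
\bibitem{rs} P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.
\bibitem{sv} A. Sharma, J. Vondr\'ak. Multiway cut, pairwise realizable distributions, and descending thresholds. STOC 2014.
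\bibitem{sherman} J. Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.
\bibitem{steurer} D. Steurer. Fast SDP algorithms for constraint satisfaction problems. SODA 2010.
\bibitem{tc} P. Talukdar, W. Cohen. Scaling graph-based semi supervised learning to large number of labels using Count-Min sketch. AISTATS 2014.
\end{thebibliography}

\end{document}
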